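# A Short Proof of the Closed Form Solution for Linear Autoencoders of Sequences and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sperduti showed that a finite set of sequences, or of $b$-ary trees, can be encoded and decoded without error by a linear recursive network. Its state dimension is the rank of a data matrix, and its weights are read off the principal directions of that matrix. We give a short proof. Passing from a structure to an immediate substructure maps the row space of the data matrix into itself. For any orthonormal basis of that space this is a single matrix identity, from which the solution, the encoder and the decoder follow by substitution. We also note a consequence for linear classifiers.

## 1 Introduction

Linear autoencoders are among the few neural networks whose training problem can be solved exactly. For vectors, the solution is given by Principal Component Analysis (PCA) ([Bourlard and Kamp, 1988; Baldi and Hornik, 1989]). For sequences, an iterative learning rule was proposed in [Voegtlin, 2005], and exact solutions for sequences and trees were obtained in [Sperduti, 2006; Sperduti, 2007] by eigenanalysis of an extended state space.

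The result that concerns us is the main one of [Sperduti, 2013]. Collect explicit representations of all the substructures of a finite dataset as the rows of a matrix $\mathbf\Xi$. Then a linear dynamical system with $\operatorname{rank}\mathbf\Xi$ state variables computes the principal components of these rows, and the transposed system decodes them exactly. This solution has been used to pre-train recurrent networks ([Pasa and Sperduti, 2014]) and to build memory modules ([Bacciu *et al.*, 2019; Carta *et al.*, 2020]). The last two papers write the weights as a projection and a shift matrix compressed to the principal subspace, and refer to the earlier work for the derivation.

The proof in [Sperduti, 2013] takes the singular value decomposition (SVD) of $\mathbf\Xi$, relates the block columns of $\mathbf\Xi$ by a shift matrix, and eliminates the left singular vectors and the singular values to obtain a recurrence for the blocks of the right singular vectors. The last block requires a separate check, and a further lemma rewrites the weights in terms of principal directions. Trees are treated on an example, and then in outline through push operators on a numbered memory.

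In this paper we obtain that recurrence from one observation: *the tail of a row of $\mathbf\Xi$ is again a row, or zero.* The argument uses no SVD, no shift or push matrices, no auxiliary dynamical system and no boundary case. It applies unchanged to several sequences and to incomplete trees, and it works for every orthonormal basis of the row space.

Reading a transition matrix off a shift-invariant subspace is a classical idea of realization theory, and we borrow it from there. See [Ho and Kalman, 1966; Kung, 1978] for sequences, and [Fliess, 1974; Petreczky and van Schuppen, 2010] for series indexed by words. Our lower bound on the dimension is the usual rank argument of that theory. Linear decoders of trees, with paths represented by matrix products, also appear in [Betti and Gori, 2018]. What we add is the observation that the invariance identity alone yields the whole autoencoder, encoder and transposed decoder together. No result of these papers is assumed.

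We fix notation on vectors (Section 2.1), and then prove the theorem for sequences (Section 2.2) and trees (Section 2.3). Section 3 deals with classification, and Section 4 concludes.

## 2 Exact Autoencoders for Vectors and Structures

### 2.1 Vectors

Let $H$ be the span of the rows of a data matrix $\mathbf\Xi$, regarded as column vectors, and let $p=\dim H=\operatorname{rank}\mathbf\Xi$. Let the $p$ columns of $\mathbf U$ be an orthonormal basis of $H$, so that

$$\mathbf U^{\mathsf T}\mathbf U=\mathbf I,\qquad \mathbf h=\mathbf U\mathbf U^{\mathsf T}\mathbf h\quad\text{for all }\mathbf h\in H. \tag{1}$$

Thus $\mathbf U^{\mathsf T}$ encodes the data and $\mathbf U$ decodes them. One possible choice of $\mathbf U$ is the matrix of (uncentred) principal directions, that is, the right factor of the reduced SVD $\mathbf\Xi=\mathbf V\mathbf\Lambda\mathbf U^{\mathsf T}$, where $\mathbf\Lambda\in\mathbb R^{p\times p}$ is invertible and $\mathbf V^{\mathsf T}\mathbf V=\mathbf I$. This is the matrix $\mathbf U^{(p)}$ of [Sperduti, 2013].

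Below we pad data vectors with infinitely many zeros. Every inner product is still a finite sum. Deleting coordinates that vanish on all the data gives back the usual finite matrices.

### 2.2 Sequences

Consider a finite dataset of finite sequences $\mathbf x_1,\mathbf x_2,\ldots$ of vectors in $\mathbb R^k$, possibly of different lengths. The encoder is

$$\mathbf y_t=\mathbf A\mathbf x_t+\mathbf B\mathbf y_{t-1},\qquad \mathbf y_0=\mathbf 0. \tag{2}$$

The network is *exact* if a single matrix $\mathbf C$ satisfies

$$\begin{bmatrix}\mathbf x_t\\ \mathbf y_{t-1}\end{bmatrix}=\mathbf C\mathbf y_t \tag{3}$$

at every step of every sequence in the dataset.

The explicit representation of a prefix lists its items in reverse order, followed by zeros:

$$\boldsymbol\xi_0=\mathbf 0,\qquad \boldsymbol\xi_t=\begin{bmatrix}\mathbf x_t\\ \boldsymbol\xi_{t-1}\end{bmatrix}. \tag{4}$$

The rows of $\mathbf\Xi$ are the vectors $\boldsymbol\xi_t^{\mathsf T}$, $t\ge1$, of all the sequences. The *parameter matrix* $\mathbf\Omega$ of the encoder is the stack of the blocks $\mathbf A^{\mathsf T}(\mathbf B^{\mathsf T})^{i-1}$, $i\ge1$. The central claim of [Sperduti, 2013] is that the equation $\mathbf\Omega=\mathbf U$ can be solved for $\mathbf A$ and $\mathbf B$.

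Split $\mathbf U$ into $k\times p$ blocks $\mathbf U_1,\mathbf U_2,\ldots$, and let $\mathbf U'$ be $\mathbf U$ with its first block deleted.

**Theorem 1** *(Closed Form Solution for Sequences)* Let the columns of $\mathbf U$ be any orthonormal basis of the row space $H$ of $\mathbf\Xi$, and set

$$\mathbf A^{\mathsf T}=\mathbf U_1,\qquad \mathbf B^{\mathsf T}=\mathbf U^{\mathsf T}\mathbf U'=\sum_{i\ge1}\mathbf U_i^{\mathsf T}\mathbf U_{i+1}.$$

Then:

*i)* $\mathbf\Omega=\mathbf U$;

*ii)* $\mathbf y_t=\mathbf U^{\mathsf T}\boldsymbol\xi_t$ for every input sequence;

*iii)* the network is exact, with $\mathbf C=[\mathbf A\ \ \mathbf B]^{\mathsf T}$;

*iv)* no exact network has state dimension smaller than $p=\operatorname{rank}\mathbf\Xi$.

**Proof:** Deleting the first block sends $\boldsymbol\xi_t$ to $\boldsymbol\xi_{t-1}$, so it maps $H$ into $H$. Hence the columns of $\mathbf U'$ lie in $H$, and eq. (1) gives $\mathbf U'=\mathbf U\mathbf U^{\mathsf T}\mathbf U'=\mathbf U\mathbf B^{\mathsf T}$. In other words,

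$$\boxed{\ \mathbf U=\begin{bmatrix}\mathbf A^{\mathsf T}\\ \mathbf U\mathbf B^{\mathsf T}\end{bmatrix}.\ } \tag{5}$$

*i)* Substitute eq. (5) into itself repeatedly.

*ii)* Eqs. (4) and (5) give $\mathbf U^{\mathsf T}\boldsymbol\xi_t=\mathbf A\mathbf x_t+\mathbf B\,\mathbf U^{\mathsf T}\boldsymbol\xi_{t-1}$, which is the recursion (2), with the same initial value.

*iii)* On the dataset $\boldsymbol\xi_t=\mathbf U\mathbf y_t$, by *ii)* and eq. (1). By eqs. (4) and (5), this reads

$$\begin{bmatrix}\mathbf x_t\\ \mathbf U\mathbf y_{t-1}\end{bmatrix}=\begin{bmatrix}\mathbf A^{\mathsf T}\mathbf y_t\\ \mathbf U\mathbf B^{\mathsf T}\mathbf y_t\end{bmatrix}.$$

Cancel $\mathbf U$ in the lower part.

*iv)* In any exact network, iterating the decoder from $\mathbf y_t$ outputs $\mathbf x_t,\ldots,\mathbf x_1$, and then zeros because $\mathbf y_0=\mathbf 0$. So one linear map sends each state $\mathbf y_t$ to $\boldsymbol\xi_t$, and its range contains $H$. ■

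The formula for $\mathbf B^{\mathsf T}$ in Theorem 1 is the one given by the lemma on principal directions in [Sperduti, 2013]. The other formula of that paper is the decoder equation written in matrix form, as we now check. Let $\mathbf R$ be the square $0/1$ matrix, indexed by the rows of $\mathbf\Xi$, that replaces each row by the preceding row of the same sequence, or by zero if there is none.

**Corollary 1** *(Weights from the SVD)* If $\mathbf U$ comes from the reduced SVD $\mathbf\Xi=\mathbf V\mathbf\Lambda\mathbf U^{\mathsf T}$, then the matrix $\mathbf Y$ with rows $\mathbf y_t^{\mathsf T}$ equals $\mathbf V\mathbf\Lambda$, and

$$\mathbf B^{\mathsf T}=\mathbf\Lambda\mathbf V^{\mathsf T}\mathbf R^{\mathsf T}\mathbf V\mathbf\Lambda^{-1}.$$

**Proof:** Part *ii)* gives $\mathbf Y=\mathbf\Xi\mathbf U=\mathbf V\mathbf\Lambda$, and part *iii)* gives $\mathbf Y\mathbf B=\mathbf R\mathbf Y$. Multiply on the left by $\mathbf\Lambda^{-1}\mathbf V^{\mathsf T}$ and transpose. ■

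The right-hand side is the matrix called $\mathbf Q$ in [Sperduti, 2013]. The boundary condition $\mathbf U_n\mathbf Q=\mathbf 0$, where $n$ is the maximum length, is already contained in eq. (5), since $\mathbf U_{n+1}=\mathbf 0$.

### 2.3 Trees

A vertex of a tree has $b$ tails instead of one, and nothing else changes. Consider a finite dataset of finite $b$-ary trees, not necessarily complete. A vertex $u$ has a label $\mathbf x_u\in\mathbb R^k$ and children $ch_0[u],\ldots,ch_{b-1}[u]$, a missing child being denoted by $nil$. The encoder is

$$\mathbf y_u=\mathbf A\mathbf x_u+\sum_{c=0}^{b-1}\mathbf B_c\,\mathbf y_{ch_c[u]},\qquad \mathbf y_{nil}=\mathbf 0. \tag{6}$$

The network is *exact* if fixed linear maps recover $\mathbf x_u$ and every $\mathbf y_{ch_c[u]}$ from $\mathbf y_u$, at each vertex of the dataset.

We index blocks by *paths*, that is, by finite words $w$ over $\{0,\ldots,b-1\}$, with $\varepsilon$ the empty word. Block $w$ of $\boldsymbol\xi_u$ is the label reached from $u$ along $w$, or zero if the path leaves the tree. We set $\boldsymbol\xi_{nil}=\mathbf 0$. The rows of $\mathbf\Xi$ are the vectors $\boldsymbol\xi_u^{\mathsf T}$, for all the vertices of the dataset. The parameter matrix $\mathbf\Omega$ has blocks

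$$\mathbf\Omega_{c_1\cdots c_m}=\mathbf A^{\mathsf T}\mathbf B_{c_m}^{\mathsf T}\cdots\mathbf B_{c_1}^{\mathsf T}.$$

For example, take the binary tree $\mathbf x_4(\mathbf x_2(\mathbf x_1,nil),\mathbf x_3)$. On the paths $\varepsilon,0,1,00$ we have

$$\boldsymbol\xi_4=(\mathbf x_4,\mathbf x_2,\mathbf x_3,\mathbf x_1),\qquad \boldsymbol\xi_2=(\mathbf x_2,\mathbf x_1,\mathbf 0,\mathbf 0).$$

Keeping the blocks of $\boldsymbol\xi_4$ whose paths begin with $0$, and dropping that first symbol, produces $\boldsymbol\xi_2$.

In general, for a vector or matrix $\mathbf Z$ with blocks $\mathbf Z_w$, define its *$c$-th tail* $\mathbf Z^{[c]}$ by $(\mathbf Z^{[c]})_w=\mathbf Z_{cw}$. Each nonempty path has the form $cw$ in exactly one way, so the rows of $\mathbf Z$ are partitioned into its root block $\mathbf Z_\varepsilon$ and its $b$ tails. The counterpart of eq. (4) is

$$(\boldsymbol\xi_u)_\varepsilon=\mathbf x_u,\qquad \boldsymbol\xi_u^{[c]}=\boldsymbol\xi_{ch_c[u]}. \tag{7}$$

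**Theorem 2** *(Closed Form Solution for Trees)* Let the columns of $\mathbf U$ be any orthonormal basis of the row space $H$ of $\mathbf\Xi$, and set

$$\mathbf A^{\mathsf T}=\mathbf U_\varepsilon,\qquad \mathbf B_c^{\mathsf T}=\mathbf U^{\mathsf T}\mathbf U^{[c]}=\sum_w\mathbf U_w^{\mathsf T}\mathbf U_{cw}.$$

Then:

*i)* $\mathbf\Omega=\mathbf U$;

*ii)* $\mathbf y_u=\mathbf U^{\mathsf T}\boldsymbol\xi_u$ at every vertex of every finite $b$-ary input tree;

*iii)* on the dataset, $\mathbf x_u=\mathbf A^{\mathsf T}\mathbf y_u$ and $\mathbf y_{ch_c[u]}=\mathbf B_c^{\mathsf T}\mathbf y_u$;

*iv)* no exact network has state dimension smaller than $p=\operatorname{rank}\mathbf\Xi$.

**Proof:** By eq. (7), taking the $c$-th tail maps $H$ into $H$. Hence $\mathbf U^{[c]}=\mathbf U\mathbf U^{\mathsf T}\mathbf U^{[c]}$ by eq. (1), and

$$\boxed{\ \mathbf U_\varepsilon=\mathbf A^{\mathsf T},\qquad \mathbf U^{[c]}=\mathbf U\mathbf B_c^{\mathsf T}.\ } \tag{8}$$

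*i)* Iterate $\mathbf U_{cw}=\mathbf U_w\mathbf B_c^{\mathsf T}$.

*ii)* Splitting the rows into root block and tails, eqs. (7) and (8) give

$$\mathbf U^{\mathsf T}\boldsymbol\xi_u=\mathbf A\mathbf x_u+\sum_c\mathbf B_c\,\mathbf U^{\mathsf T}\boldsymbol\xi_{ch_c[u]}.$$

This is the recursion (6), with the same value at $nil$.

*iii)* On the dataset $\boldsymbol\xi_u=\mathbf U\mathbf y_u$. The root block of this equation is $\mathbf x_u=\mathbf A^{\mathsf T}\mathbf y_u$, and its $c$-th tail is $\mathbf U\mathbf y_{ch_c[u]}=\mathbf U\mathbf B_c^{\mathsf T}\mathbf y_u$. Cancel $\mathbf U$.

*iv)* In any exact network, decoding from $\mathbf y_u$ along $w$ outputs block $w$ of $\boldsymbol\xi_u$. This includes paths that leave the tree, because $\mathbf y_{nil}=\mathbf 0$. So one linear map sends each state $\mathbf y_u$ to $\boldsymbol\xi_u$, and its range contains $H$. ■

Theorem 1 is the case $b=1$. Corollary 1 also carries over. Let $\mathbf R_c$ replace row $u$ by row $ch_c[u]$, or by zero if that child is missing. For the SVD basis we have $\mathbf Y=\mathbf V\mathbf\Lambda$ and $\mathbf Y\mathbf B_c=\mathbf R_c\mathbf Y$, whence

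$$\mathbf B_c^{\mathsf T}=\mathbf\Lambda\mathbf V^{\mathsf T}\mathbf R_c^{\mathsf T}\mathbf V\mathbf\Lambda^{-1}.$$

For $b=2$ these are the matrices $\mathbf Q_{left}$ and $\mathbf Q_{right}$ of [Sperduti, 2013].

The two space savings suggested in that paper need no further argument. A path that cannot be followed from any vertex of the dataset indexes a zero block of every row, hence of $\mathbf U$, so it need not be stored. Listing repeated subtrees only once removes duplicate rows, which leaves $H$ unchanged.

## 3 Classification of Structures

Part *ii)* of Theorem 2 holds for trees outside the dataset. This gives a direct proof of the reduction of a linear support vector machine described in [Sperduti, 2013]. Write $\boldsymbol\xi(T)$ and $\mathbf y(T)$ for the explicit representation and the state at the root of a tree $T$.

**Corollary 2** *(Reduced Linear Classifier)* Let $\mathbf w=\sum_j a_j\boldsymbol\xi(T_j)$ be a finite sum with real coefficients, and build the network of Theorem 2 from the trees $T_j$ alone. Put $\mathbf w_r=\sum_j a_j\mathbf y(T_j)$. Then, for every finite $b$-ary tree $T$,

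$$\mathbf w^{\mathsf T}\boldsymbol\xi(T)=\mathbf w_r^{\mathsf T}\mathbf y(T).$$

**Proof:** Part *ii)* gives $\mathbf w_r=\mathbf U^{\mathsf T}\mathbf w$ and $\mathbf y(T)=\mathbf U^{\mathsf T}\boldsymbol\xi(T)$. Since $\mathbf w\in H$, we have $\mathbf w=\mathbf U\mathbf w_r$, and the claim follows. ■

Taking the $T_j$ to be the support trees, the reduced classifier has the same decision value as the original one on training and test trees alike.

## 4 Conclusion

We have derived the closed form solution for linear autoencoders of finite sets of sequences and trees from one fact: the row space of the data matrix is closed under taking tails. Iterating the resulting identity solves $\mathbf\Omega=\mathbf U$. Its transpose, applied to an explicit representation, is the encoder. The identity itself, applied to a state, is the decoder. The SVD serves only to select the basis in which the states are principal components.

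As in the original theorem, the state dimension is the rank of $\mathbf\Xi$. Below the rank no network is exact, and we make no claim about the optimality of the truncated solution. Graphs with cycles are also outside the scope of this paper.

## References

[Bacciu *et al.*, 2019] Davide Bacciu, Antonio Carta, and Alessandro Sperduti. Linear memory networks. In *ICANN*, 2019. arXiv:1811.03356.

[Baldi and Hornik, 1989] Pierre Baldi and Kurt Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

[Betti and Gori, 2018] Alessandro Betti and Marco Gori. Trees in the real field. arXiv:1807.06440, 2018.

[Bourlard and Kamp, 1988] H. Bourlard and Y. Kamp. Auto-association by multilayer perceptrons and singular value decomposition. *Biological Cybernetics*, 59(4-5):291–294, 1988.

[Carta *et al.*, 2020] Antonio Carta, Alessandro Sperduti, and Davide Bacciu. Encoding-based memory modules for recurrent neural networks. arXiv:2001.11771, 2020.

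[Fliess, 1974] Michel Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222, 1974.

[Ho and Kalman, 1966] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14:545–548, 1966.

[Kung, 1978] S. Y. Kung. A new identification and model reduction algorithm via singular value decomposition. In *12th Asilomar Conference on Circuits, Systems and Computers*, pages 705–714, 1978.

[Pasa and Sperduti, 2014] Luca Pasa and Alessandro Sperduti. Pre-training of recurrent neural networks via linear autoencoders. In *NIPS*, 2014.

[Petreczky and van Schuppen, 2010] Mihaly Petreczky and Jan H. van Schuppen. Partial-realization theory and algorithms for linear switched systems: A formal power series approach. arXiv:1010.5160, 2010.

[Sperduti, 2006] Alessandro Sperduti. Exact solutions for recursive principal components analysis of sequences and trees. In *ICANN (1)*, pages 349–356, 2006.

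[Sperduti, 2007] Alessandro Sperduti. Efficient computation of recursive principal component analysis for structured input. In *ECML*, pages 335–346, 2007.

[Sperduti, 2013] Alessandro Sperduti. Linear autoencoder networks for structured data. In *International Workshop on Neural-Symbolic Learning and Reasoning*, 2013.

[Voegtlin, 2005] Thomas Voegtlin. Recursive principal components analysis. *Neural Networks*, 18(8):1051–1063, 2005.
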